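# Stable robust logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that we hold some relational rules of arity $\alpha$ about scenes of $n$ objects, and that each rule fails with probability at most $\varepsilon$ at any one binding. Valiant's robust logic bounds the error of chaining them by a multiple of $n^\alpha\varepsilon$. Is this factor the price of the conclusion, or only of the way the rules were written?

We show that it can be written away. Every rule set, recursive or not, has a conservative extension that is *stable*: any world in which the added rules are $\varepsilon$-accurate is within $3\varepsilon$, entry by entry, of a world in which the original rules are exactly true. Deduction from $u$ observed facts then errs with probability at most $(u+3)\varepsilon$, whatever the arity or the length of the chain.

The extension gives some relations more than one rule, and it alternates quantifiers. Both features are necessary. For recognizing an $m$-clique, the least possible amplification of error is $\Theta(n^2)$. It is $\Theta(n^m)$ for acyclic rule sets with one rule per relation, and also for rule sets without alternation, whatever auxiliary relations they use. Moreover, no rule set without alternation that recognizes triangles is more stable than the triangle removal lemma allows.

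*Keywords:* PAC semantics; Deduction; Soundness; Stability; Quantifier alternation; Treewidth; Removal lemma

## 1. Introduction

Kyburg observed that one may reasonably believe of each ticket in a lottery that it will lose, without believing that they all will [14]. His example is easily expressed in Valiant's robust logic [19]. In a fair lottery with $n$ tickets and a prize that is always paid, the rules

$$\forall x\,[\mathit{False}\equiv \mathit{wins}(x)],\qquad [\exists y\ \mathit{wins}(y)\equiv \mathit{paid}]$$

have errors $1/n$ and $0$. Chaining them gives a conclusion that is always wrong. Nor is this world a slightly noisy version of one in which the rules are true, since in any such world the prize is never paid.

Valiant meets the difficulty by demanding more accuracy. If each rule of a set $S$ of arity $\alpha$ has error at most $\varepsilon$, then his deductions have error at most $|S|n^\alpha\varepsilon$. For a given rule set the factor $n^\alpha$ can be unavoidable. But the same knowledge can be expressed by many rule sets, and rules that are logically redundant need not be statistically redundant. We therefore ask how much error the *best* rule set for a given conclusion must incur. This question appears not to have been considered.

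We show that any rule set can be supplemented so that:

(i) The added rules are true whenever the original ones are and the added relations have their defined values.

(ii) The accuracy attainable by the added rules equals, within a factor of three, the distance to a world in which the original rules are exactly true.

(iii) The error of a deduction is bounded in terms of the number of facts observed, and not the number of rule instances used.

The accuracy of the added rules is a new hypothesis, which does not follow from the accuracy of the old ones. Property (ii) says what that hypothesis amounts to.

We then determine which features of the logic make this possible. For the property of containing an $m$-clique, with $m\ge3$ fixed, the results are as follows.

| Rule sets allowed, of any arity | Least amplification of error |
|---|---|
| Acyclic, one rule per relation | $\Theta(n^m)$ |
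| No quantifier alternation | $\Theta(n^m)$ |
| One alternation, no use of equality or inequality | $O(n^4)$ |
| Unrestricted | $\Theta(n^2)$ |

For a general pattern, the exponent in the first row is its treewidth plus one. The second row is notable because alternation adds nothing to what can be deduced: a quantifier prefix can always be split into single quantifiers by naming the intermediate relations.

## 2. Scenes and rules

We recall the definitions of [19] and fix the options left open there. A *scene* over a set $\mathcal A$ of $n\ge2$ tokens and relations $\Re=\{R_1,\dots,R_t\}$ gives a truth value to each *entry* $R_i(a_1,\dots,a_{\alpha(i)})$. Arities may be zero. The largest is denoted by $\alpha$, and we assume $\alpha\ge1$.

An *independently quantified expression* (IQE) is a single atom, possibly with repeated variables, preceded by quantifiers over some of its variables. It may carry inequality constraints, each requiring a quantified variable to differ from a free or previously quantified one. We require that every variable quantified or constrained occur in the atom. An IQE is *alternation-free* if its quantifiers are all of one kind.

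A *rule* has the form

$$\forall x_1,\dots,x_k\ [f(e_1,\dots,e_\ell)\equiv R(x_1,\dots,x_k)],$$

where the $e_j$ are IQEs with free variables among the $x_i$, and the connective $f$ is a Boolean function. We let $f$ also read the equalities $x_i=x_j$, which in [19] would be done with preconditions. We admit no other preconditions and no compound relations, since either could contain the desired conclusion outright.

A rule is *$\varepsilon$-accurate* in a distribution $D$ over scenes if, for each binding of $x_1,\dots,x_k$, it fails there with probability at most $\varepsilon$. A scene is *exact* for $S$ if every rule of $S$ holds at every binding. A distribution is *symmetric* if it is invariant under permutations of $\mathcal A$.

The general deduction algorithm of [19] starts from the unobscured entries of a scene. It repeatedly labels the right-hand side of a rule at a binding where the left-hand side has become determined, and it records conflicting labels as $0/1$. Induction on its steps gives the following.

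**Fact 2.1.** *If a scene $\tau$ is exact for $S$ and agrees with all the unobscured entries, then every label assigned by the algorithm is the value of that entry in $\tau$.*

Several rules may share a right-hand side. To *assert* a Boolean combination $\chi(\mathbf x)$ of IQEs is to introduce a new relation $Z$ with the two rules

$$\forall\mathbf x\,[\mathit{True}\equiv Z(\mathbf x)],\qquad \forall\mathbf x\,[\chi(\mathbf x)\equiv Z(\mathbf x)].$$

If both are $\varepsilon$-accurate, then $\chi$ fails at each binding with probability at most $2\varepsilon$.

**Definition.** A distribution $D$ is *$\eta$-close* to $S$ if there is a joint distribution of scenes $(\sigma,\tau)$ in which $\sigma$ has distribution $D$, $\tau$ is always exact for $S$, and the two differ at each entry with probability at most $\eta$.

## 3. A stable logic

### 3.1. Syntax

Fix a rule set $S$ over $\Re$, with its connectives given by circuits of fan-in two. Let $s$ be the total number of relations, gates and occurrences of relation symbols. We begin with a standard normal form.

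**Fact 3.1.** *There are relations $R_{t+1},\dots,R_I$ of arity at most $\alpha$, each defined by one rule from earlier relations, and sentences*

$$\forall u_1,\dots,u_\alpha\,\exists v\ \psi_j(\mathbf u,v)\qquad(1\le j\le J),\tag{3.1}$$

*with the following properties. The numbers $I,J=O(\alpha s)$ are powers of two. Each $\psi_j$ is a Boolean combination of equalities and three atoms. A scene satisfies all of (3.1) if and only if it is exact for $S$ and the new relations have their defined values.*

**Proof.** Introduce a relation for each IQE with each initial segment of its prefix removed, and one for each gate. The condition at a gate involves at most three atoms. So do the conditions tying a quantifier-free expression to its relation, and an output gate to its right-hand side.

Suppose that $P(\mathbf x)$ stands for $\exists y\,(N(\mathbf x,y)\wedge P'(\mathbf x,y))$, where $N$ collects the inequality constraints on $y$. We use the sentence

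$$\forall\mathbf x,y\,\exists v\ \big[(N(\mathbf x,y)\wedge P'(\mathbf x,y)\to P(\mathbf x))\wedge(P(\mathbf x)\to N(\mathbf x,v)\wedge P'(\mathbf x,v))\big].$$

Universal quantifiers are treated dually. Finally, pad with unused variables, repeated atoms, repeated sentences and constant relations. □

We shall store all these relations in a single relation $W$. By a *bit* we mean a pair of argument places of $W$. Its value is $1$ if the two places hold the same token, and $0$ otherwise. An IQE can restrict a bit to $1$ by repeating a variable, and to $0$ by an inequality constraint. The indices $j\le J$ and $i\le I$ are written with $\log_2J$ and $\log_2I$ bits.

The arguments of $W(q,a,p,b,w)$ are grouped as follows:

- The *question* $q$ consists of an index $j$ and tokens $u_1,\dots,u_\alpha$.
- The *answer* $a$ consists of a token $v$ and three bits $c_1,c_2,c_3$.
- The *address* $p$ consists of an index $i$ and tokens $x_1,\dots,x_\alpha$. It *names* the entry $R_i(x_1,\dots,x_{\alpha(i)})$.
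- Each of $b$ and $w$ is a bit.

Thus $W$ has arity $O(\alpha+\log s)$. We call $(q,a,p,b)$ *acceptable* if

(a) $\psi_j(\mathbf u,v)$ is true when its three atoms are given the values $c_1,c_2,c_3$, and

(b) $c_l=b$ for each $l$ such that the $l$th atom of $\psi_j(\mathbf u,v)$ is the entry named by $p$.

Acceptability depends only on the values of the bits and on the equalities among $\mathbf u,v,\mathbf x$.

We call $(p,b)$ *committed* if $W(q,a,p,b,w)$ is false for all $q$, all $a$, and all $w$ of value $0$. Consider three conditions:

(C1) $\ \forall q\,\exists a\,\forall p\,\forall b\,\exists w\ W(q,a,p,b,w)$.

(C2) For every $p$ there is a $b$ such that $(p,b)$ is committed.

(C3) $W(q,a,p,b,w)$ is false whenever $w$ has value $1$ and $(q,a,p,b)$ is unacceptable.

Condition (C1) is an IQE, and (C2) is the negation of one. Condition (C3) is a conjunction of negated existential IQEs, one for each unacceptable combination of bit values and equality pattern. There are at most $16IJ(2\alpha+1)^{2\alpha+1}$ of these.

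Let $T_i(\mathbf x)$ say that some committed pair $(p,b)$ has $p$ naming $R_i(\mathbf x)$ and $b$ of value $1$. This too is the negation of an IQE.

**Definition.** The *stabilizer* $S^\circ$ consists of the two rules of arity zero that assert the conjunction of (C1)–(C3), together with the rules

$$\forall\mathbf x\,[T_i(\mathbf x)\equiv R_i(\mathbf x)]\qquad(1\le i\le t).\tag{3.2}$$

All its connectives are linear threshold functions, and for fixed $\alpha$ its size is polynomial in $s$.

### 3.2. Semantics

For a scene $\tau$ over $R_1,\dots,R_I$, let $\tau(p)$ be the value of the entry named by $p$. The intended value of $W$ is

$$W_\tau(q,a,p,b,w)\iff\begin{cases}(q,a,p,b)\text{ is acceptable}&\text{if } w=1,\\ b\ne\tau(p)&\text{if } w=0.\end{cases}\tag{3.3}$$

This definition is itself a single rule. Let $S^+$ consist of $S$, the defining rules of Fact 3.1, the rule (3.3), and $S^\circ$.

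**Fact 3.2.** *If $\tau$ satisfies (3.1), then $W_\tau$ satisfies (C1)–(C3) and the expressions $T_i$ define $\tau$. Conversely, if any relation $W$ satisfies (C1)–(C3), then the scene defined by the $T_i$ satisfies (3.1).*

**Proof.** In $W_\tau$ a pair $(p,b)$ is committed exactly when $b=\tau(p)$. Hence (C2) holds and the $T_i$ define $\tau$. Condition (C3) is immediate. For (C1), answer the question $(j,\mathbf u)$ with a token $v$ satisfying $\psi_j$ and with the true values of the three atoms. Given $(p,b)$, choose $w=0$ if $b\neq\tau(p)$. Otherwise $(q,a,p,b)$ is acceptable, and we choose $w=1$.

For the converse, let $\tau$ be the scene defined by the $T_i$. We first claim that every entry is named by some committed pair $(p,b)$ with $b=\tau(p)$. If the entry is true, this is the definition of $T_i$. If it is false, take any $p$ naming it. The bit $b$ supplied by (C2) cannot have value $1$, so it has value $0$.

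Now fix $j$ and $\mathbf u$. Choose a question $q$ representing them, and let $a=(v,c_1,c_2,c_3)$ be supplied by (C1). For $l=1,2,3$, apply the claim to the $l$th atom of $\psi_j(\mathbf u,v)$, obtaining a committed pair $(p,b)$. By (C1), some $w$ makes $W(q,a,p,b,w)$ true. Since $(p,b)$ is committed, $w$ has value $1$. By (C3), the tuple $(q,a,p,b)$ is acceptable.

Clause (b) now shows that $c_l$ is the value of the $l$th atom in $\tau$. The answer $a$ was the same for all three values of $l$. Clause (a) therefore shows that $\psi_j(\mathbf u,v)$ holds in $\tau$. □

By an *extension* of a distribution $D$ we mean a distribution over a larger set of relations whose marginal on $\Re$ is $D$.

**Theorem 1.** *For every rule set $S$, every $n\ge2$ and every distribution $D$ over $\Re$:*

(i) *Every scene exact for $S$ has a unique expansion that is exact for $S^+$.*

(ii) *If $D$ is $\eta$-close to $S$, then it has an extension in which the rules of $S^\circ$ are $\eta$-accurate.*

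(iii) *If $D$ has an extension in which the rules of $S^\circ$ are $\varepsilon$-accurate, where $\varepsilon<1/2$, then $D$ is $3\varepsilon$-close to $S$.*

**Proof.** Part (i) follows from Fact 3.1 and the first half of Fact 3.2.

For (ii), draw $(\sigma,\tau)$ as in the definition of closeness, and expand $\tau$ as in Fact 3.1. Adjoin $W_\tau$ to $\sigma$, and make the relation $Z$ of the assertion true. The two rules of arity zero then always hold, and (3.2) fails precisely at the entries where $\sigma$ and $\tau$ differ.

For (iii), draw $\sigma$ from the extension, and let $\tau$ be defined from its relation $W$ by $T_1,\dots,T_t$. Conditions (C1)–(C3) hold with probability at least $1-2\varepsilon$. Facts 3.1 and 3.2, and the accuracy of (3.2), therefore give

$$\Pr[\tau\text{ is not exact}]\le2\varepsilon,\qquad \Pr[\sigma\text{ and }\tau\text{ differ at a given entry}]\le\varepsilon.\tag{3.4}$$

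In particular, an exact scene exists. Replace $\tau$ by a fixed one whenever $\tau$ is not exact. □

### 3.3. Deduction: Soundness

Let $U$ be a fixed set of entries over $\Re$. We allow a scene to be obscured in any way, depending on the scene, provided that all unobscured entries lie in $U$. Call a value for an entry *$d$-safe* if the entry has that value in every exact scene that contradicts fewer than $d$ of the unobscured entries.

**Theorem 2.** *Suppose that the rules of $S^\circ$ are $\varepsilon$-accurate, and fix an entry over $\Re$. Deduction from $S$ or from $S^+$ labels it incorrectly with probability at most $(|U|+3)\varepsilon$. Also, for any $d\geq1$, the probability that it has an incorrect $d$-safe value is at most $(|U|/d+3)\varepsilon$.*

**Proof.** Take $\tau$ as in (3.4). By Markov's inequality, $\sigma$ and $\tau$ differ at $d$ or more entries of $U$ with probability at most $|U|\varepsilon/d$. Except with a further probability of $3\varepsilon$, the scene $\tau$ is exact and agrees with $\sigma$ at the entry in question. In the remaining cases any $d$-safe value is correct. When $d=1$, any deduced label is also correct, by Fact 2.1 and Theorem 1(i). □

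If only relations of arity at most $r$ are observed, Valiant's factor $|S|n^\alpha$ is thus replaced by $tn^r+3$. For conclusions that survive the corruption of a fixed fraction of $U$, the factor is a constant.

To compare different rule sets we now fix what is to be deduced. In the remainder, every scene has a binary relation $E$ that is a simple undirected graph, and a relation $\mathit{Goal}$ of arity zero.

**Definition.** A rule set is a *recognizer* for a graph property if the following holds for every sufficiently large graph $G$. When $E=G$ is unobscured and everything else is obscured, deduction labels every entry $0$ or $1$, and labels $\mathit{Goal}$ with $1$ exactly when $G$ has the property.

The resulting scene $G^*$ is exact. By Fact 2.1 it is the only exact scene with graph $G$. Hence every automorphism of $G$ is an automorphism of $G^*$.

**Definition.** The *loss* of a recognizer on $n$ tokens is the least $\lambda$ such that, for every $\varepsilon$ and every symmetric distribution in which its rules are $\varepsilon$-accurate, the deduced value of $\mathit{Goal}$ is incorrect with probability at most $\lambda\varepsilon$.

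The soundness proofs in [19] bound the loss by $|S|n^\alpha$. If $S$ is a recognizer then so is $S^+$, and by Theorem 2 its loss is at most $n^2+3$. In what follows, constants in asymptotic notation may depend on the rule set but not on $n$.

The stabilizer relies on inequality constraints, which are optional in [19]. For first order properties a bounded exponent can be had without them.

**Theorem 3.** *Every graph property definable in first order logic without equality has an acyclic recognizer of loss $O(n^4)$ that uses no equalities, inequality constraints or repeated variables. For existential properties, one alternation suffices.*

**Proof.** Write the property as $\Delta\mathbf z\,\theta(\mathbf z)$. Here $\Delta$ is a quantifier prefix, and $\theta$ is a circuit of NAND gates over atoms $E(z_i,z_j)$ with $i\ne j$. Define $\mathit{Goal}$ by the rules $\theta(\mathbf z)\equiv P(\mathbf z)$ and $\Delta\mathbf z\,P(\mathbf z)\equiv\mathit{Goal}$.

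Take a variable $o$, and a variable $c_g$ for each node $g$ of the circuit. We regard $E(o,c_g)$ as the value of $g$. For $b\in\{0,1\}$, define $W_b(\mathbf z,o,\mathbf c)$ by one rule as the conjunction of these conditions:

- each input node has the value of its atom;
- each gate has the NAND of the values of its predecessors;
- the output node has value $b$.

Each condition $\chi$ involves a list $\mathbf y$ of at most four variables. For each one, assert $(\exists\mathbf y'\,W_b)\to\chi(\mathbf y)$, where $\mathbf y'$ lists the other arguments of $W_b$.

Finally, make one assertion of arity zero. It says that if there is no edge, then $\mathit{Goal}$ has the value that the property takes on edgeless graphs, and that otherwise

$$\big(\mathit{Goal}\to\Delta\mathbf z\,\exists o\,\exists\mathbf c\ W_1\big)\wedge\big(\neg\mathit{Goal}\to\bar\Delta\mathbf z\,\exists o\,\exists\mathbf c\ W_0\big),$$

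where $\bar\Delta$ is the dual prefix.

If the graph has an edge $oo'$, then choosing each $c_g$ from $\{o,o'\}$ gives the nodes any values we wish. So all the assertions hold in the deduced scene, and we have a recognizer. Conversely, take any scene in which the assertions hold at all their $O(n^4)$ bindings. There $W_b(\mathbf z,o,\mathbf c)$ implies $\theta(\mathbf z)=b$, so $\mathit{Goal}$ agrees with the property. The union bound completes the proof. □

### 3.4. Deduction: Lower bounds

A *pattern* is a connected graph $H$ with at least three vertices, all of whose endomorphisms are automorphisms. Cliques on three or more vertices and odd cycles are examples. A pattern is not bipartite and has minimum degree at least two. A graph *contains* $H$ if it receives a homomorphism from $H$, and a *recognizer for $H$* is a recognizer for this property.

Suppose that a graph contains $H$ and has a homomorphism $\rho$ to $H$. Composing with an automorphism of $H$ then gives a *section*, that is, a homomorphism taking each vertex $v$ of $H$ into $\rho^{-1}(v)$.

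Our lower bounds on loss all come from the following observation.

**Fact 3.3.** *Let $\sigma$ be a scene on $n$ tokens in which $\mathit{Goal}$ disagrees with the property. Suppose that $\kappa$ tokens are designated special, and that every binding at which a rule fails includes at least $k$ distinct special tokens. Then the loss is at least $(n/\alpha\kappa)^k$.*

**Proof.** Permute the tokens of $\sigma$ uniformly at random. The deduction is always incorrect, while a rule fails at a fixed binding with probability at most $\binom\alpha k(\kappa/n)^k$. □

#### 3.4.1. The general case

**Theorem 4.** *For every pattern $H$, some recognizer has loss at most $n^2+3$, and every recognizer has loss $\Omega(n^2)$.*

**Proof.** A recognizer $S$ exists by Theorem 3, and $S^+$ gives the upper bound.

For the lower bound, let $G'$ be the disjoint union of $H$ and a star, on $n$ tokens in all. Obtain $G$ by deleting one edge of $H$. Then $G'$ contains $H$ and $G$ does not.

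In both graphs every vertex has a neighbor, and a non-neighbor other than itself. Hence an IQE on $E$ that has a quantifier takes the same values in both. Indeed, it is false if its atom is $E(y,y)$, and otherwise it is true exactly when its last quantifier is existential.

Now replace $E$ by $G'$ in the scene $G^*$. A rule can fail only at a binding that includes both ends of the restored edge, so Fact 3.3 applies with $k=2$. □

#### 3.4.2. The definitional case

Call a recognizer *definitional* if it is acyclic, $E$ is the right-hand side of no rule, and every other relation is the right-hand side of exactly one. Such a rule set may still compute a conclusion many times over, at any arity, and take votes.

**Theorem 5.** *If the pattern $H$ has treewidth $k$, then some definitional, alternation-free recognizer for $H$ has loss $O(n^{k+1})$, and every definitional recognizer has loss $\Omega(n^{k+1})$.*

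**Proof.** The upper bound is the usual dynamic program [6]. Take a rooted tree decomposition of width $k$, and introduce one relation for each bag. Define it as the conjunction of the edges in the bag and the relations of its children, with the variables outside the bag existentially quantified. Let $\mathit{Goal}$ be the existential closure of the relation at the root. The arity is at most $k+1$, so the bound of [19] applies.

For the lower bound we use graphs of the kind introduced in [5]. For $c:V(H)\to\mathbb F_2$, the vertices of $G_c$ are the pairs $(v,\xi)$, where $v\in V(H)$ and $\xi$ assigns elements of $\mathbb F_2$ with sum $c(v)$ to the edges at $v$. Vertices $(u,\xi)$ and $(v,\xi')$ are adjacent if $uv$ is an edge of $H$ on which $\xi$ and $\xi'$ agree.

Let $G_0$ come from $c=0$, and $G_1$ from the indicator $1_{v_0}$ of a single vertex. They have the same number $\kappa$ of vertices. Taking every $\xi$ to be zero shows that $G_0$ contains $H$. The graph $G_1$ does not, since summing over a section would count each edge twice and yet give $1$.

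We use the theorem of Seymour and Thomas [18] in the following form. Since $H$ has treewidth at least $k$, one can choose a component $C(X)$ of $H-X$ for each set $X$ of at most $k$ vertices, so that $X\subseteq X'$ implies $C(X')\subseteq C(X)$.

Let $\zeta\in\mathbb F_2^{E(H)}$ have boundary $1_{v_0}+1_w$, where the boundary at a vertex is the sum over the incident edges. Such a $\zeta$ exists for every $w$, since $H$ is connected. Adding $\zeta$ to second coordinates is an isomorphism between the parts of $G_0$ and $G_1$ that lie over $V(H)\setminus\{w\}$. Let $\mathcal F$ consist of the restrictions of these maps to sets of at most $k$ vertices whose projection $X$ to $H$ satisfies $w\in C(X)$. This family contains the empty map and is closed under restriction.

A member of $\mathcal F$ with fewer than $k$ vertices can be extended within $\mathcal F$ to cover any further vertex of either graph. If that vertex lies over $v$, add to $\zeta$ a path inside $C(X)$ from $w$ to a vertex of $C(X\cup\{v\})$. The path avoids $X$, so the existing map is unchanged.

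Now pad both graphs with the same $n-\kappa$ isolated tokens, and call the original vertices special. Build scenes $\sigma_0$ and $\sigma_1$ on the padded graphs by evaluating the rules in topological order, with one exception: every entry having more than $k$ distinct special tokens is set to $0$. As $k\ge2$, the exception does not affect $E$. Rules fail only at bindings with at least $k+1$ special tokens. By Fact 3.3 it suffices to show that $\mathit{Goal}$ has the same value in both scenes, for it is then wrong in one.

Consider partial injections that fix padding tokens and take special tokens to special tokens. Call one *small* if its special part is in $\mathcal F$, and *large* if its special part has more than $k$ tokens. A small or large map can be extended by any one token, on either side, to a small or large map. Below $k$ special tokens this was shown above. From $k$ onward, a new special token may be matched with any unused one.

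We show, in topological order, that small maps preserve every relation. They preserve $E$. Suppose that they preserve $R$, and consider an IQE on $R$ whose free variables are bound within the domain of a small map. Restrict the map to those tokens, and extend it back and forth along the quantifier prefix. At the end, its domain is exactly the set of tokens in the atom. If it is small, the two atoms agree by hypothesis. If it is large, both are $0$. So the IQE has the same value in both scenes.

Equalities are also preserved, so small maps preserve the next relation defined. In particular, the empty map preserves $\mathit{Goal}$. □

#### 3.4.3. The alternation-free case

We now allow recursion and any number of rules per relation, but require every IQE to be alternation-free. Setting entries to $0$ no longer works, since an assertion can detect it. We shall instead assemble a misleading scene from overlapping pieces of an exact one.

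Let $\beta$ be an exact scene on a token set $\mathcal B$. Suppose that $\mathcal B$ is divided into *classes* of at least $\alpha$ tokens, and that every permutation within classes is an automorphism of $\beta$. An *atlas* on a token set $\mathcal A$ is a nonempty family of injections from subsets of $\mathcal A$ into $\mathcal B$, called *charts*, with two properties. It is closed under restriction, and any two charts with the same domain differ by an automorphism of $\beta$. A tuple is *charted* if its tokens form the domain of a chart.

Let $e$ be any alternation-free IQE on a relation $R$, whether or not it occurs in a rule. Let $\mathbf a$ be a binding of its free variables with a chart $h$. The value $b$ of $e$ at $h(\mathbf a)$ in $\beta$ does not depend on the choice of $h$. A *completion* of $(e,\mathbf a)$ is an argument tuple for $R$ obtained by filling in the quantified variables subject to the constraints. For $e$ to have value $b$ at $\mathbf a$ in a scene on $\mathcal A$, one of two kinds of demand must be met:

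- A *universal demand* requires $R$ to have value $b$ at every completion. It arises if $e$ has no quantifiers, or is universal with $b=1$, or is existential with $b=0$.
- An *existential demand* requires $R$ to have value $b$ at some completion. It arises in the other cases.

A scene that meets all the demands satisfies every rule at every charted binding, because both sides of the rule take the values they have in $\beta$ under one chart.

**Fact 3.4.** *No two universal demands conflict.*

**Proof.** Suppose that the universal demands of $(e,\mathbf a)$ and $(e',\mathbf a')$ both concern the entry $R(\mathbf d)$. Let $h$ and $h'$ be charts for $\mathbf a$ and $\mathbf a'$, with domains $X$ and $X'$. Both domains lie among the at most $\alpha$ tokens of $\mathbf d$.

Compose $h'$ with an automorphism so that it agrees with $h$ on $X\cap X'$. Then move the images of $X'\setminus X$ within their classes so that $h\cup h'$ is injective. Neither step changes the value of $e'$ at $h'(\mathbf a')$. Extend $h\cup h'$ to an injection $g$ on the tokens of $\mathbf d$. Then $g(\mathbf d)$ is a completion of both $(e,h(\mathbf a))$ and $(e',h'(\mathbf a'))$. Both demands therefore ask for the value that $R(g(\mathbf d))$ has in $\beta$. □

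**Theorem 6.** *If the pattern $H$ has a $K_m$ minor, where $m\ge3$, then every alternation-free recognizer for $H$ has loss $\Omega(n^m)$.*

**Proof.** Partition $V(H)$ into $m$ connected, pairwise adjacent parts. Let $L_d$ have vertices $(v,c,i)$, where $v\in V(H)$, $c\in\{1,\dots,d\}$ is a color, and $1\le i\le\alpha$. Join $(u,c,i)$ to $(v,c',i')$ when $uv$ is an edge of $H$, and $c=c'$ holds if and only if $u$ and $v$ are in the same part. A section gives each part a single color, and different parts different colors. Hence $L_m$ contains $H$ and $L_{m-1}$ does not.

Pad both graphs with the same isolated tokens, so that $L_m$ has $n$ tokens. Let $\mathcal A$ and $\mathcal B$ be the token sets of $L_m$ and $L_{m-1}$, and let $\beta=L_{m-1}^*$. The classes are the sets $\{(v,c,i):1\le i\le\alpha\}$ and the set of padding tokens, which is large enough for large $n$.

Each injection of $m-1$ colors into $m$ colors embeds the graph on $\mathcal B$ as an induced subgraph of the graph on $\mathcal A$. Take as charts all restrictions of the inverses of these embeddings. Two charts with the same domain differ by a permutation of colors, so they form an atlas.

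Using Fact 3.4, assign entries as the universal demands require, and set all other entries to $0$. Every charted entry then has its value from $\beta$. In particular $\mathit{Goal}$ is false. Since all pairs are charted, $E$ is the padded $L_m$, which contains $H$.

The existential demands are met too. The chart of such a demand is a restriction of the inverse of an embedding of all of $\mathcal B$. That embedding takes a witnessing completion in $\beta$ to a charted completion with the same value.

Rules therefore fail only at uncharted bindings, and these include tokens of all $m$ colors. Apply Fact 3.3, with the colored tokens as the special ones. □

This matches the upper bound of Theorem 5 for cliques. It also matches it for patterns of treewidth two or three, which have $K_3$ and $K_4$ minors respectively.

The same method shows that the linear stability of Theorem 1 is out of reach without alternation. Say that a graph on $N$ vertices has *type* $(\gamma,\delta)$, where $\gamma>0$, if it has at most $\delta N^3$ triangles but cannot be made triangle-free by deleting fewer than $\gamma N^2$ edges. The triangle removal lemma bounds $\delta$ from below in terms of $\gamma$. In the other direction, there is a constant $c>0$ such that graphs of type $(\gamma,\gamma^{c\log(1/\gamma)})$ exist for all small $\gamma$ [1,17].

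**Theorem 7.** *Let $S$ be an alternation-free recognizer for the triangle, and suppose that a graph of type $(\gamma,\delta)$ exists. Then for infinitely many $n$ there is a symmetric distribution in which the rules of $S$ are $2\alpha^3\delta$-accurate, but which is not $\eta$-close to $S$ for any $\eta<\gamma$. This holds even if closeness is measured only on $E$ and $\mathit{Goal}$.*

**Proof.** Replacing each vertex by the same number of copies preserves the type. For the deletion bound, average over the choices of one copy of each vertex. So we may take a graph $G$ of this type whose number $N$ of vertices is arbitrarily large.

Following [11], we form a triangle-free cover $B$ of $G$. Its vertices are the triples $(v,\xi,i)$, where $\xi$ assigns $0$ or $1$ to each triangle of $G$ through $v$, and $i$ ranges over a sufficiently large set. Two vertices are adjacent if they lie over an edge $uv$ and their assignments differ on every triangle through $uv$. A triangle in $B$ would need three pairwise different values from $\{0,1\}$, so there is none. Let $\beta=B^*$, with classes obtained by varying $i$.

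The charts are the maps $v\mapsto(v,\xi_v,1)$, on sets $X\subseteq V(G)$, for which $\xi_u(T)\ne\xi_v(T)$ whenever distinct $u,v\in X$ lie in a triangle $T$. They preserve edges and non-edges. A set has a chart exactly when it spans no triangle. Two charts on $X$ differ by flipping the values of certain triangles throughout $B$, and this is an automorphism. So the charts form an atlas.

Let $\mathcal A$ consist of $V(G)$ and two further disjoint sets $Y_0,Y_1$ of $\alpha$ tokens each. Define a scene $\sigma$ in three steps:

1. Meet all the universal demands.
2. For each chart $h$ with domain $X$, each $b\in\{0,1\}$, each $Y\subseteq Y_b$ and each injection $g:X\cup Y\to\mathcal B$ extending $h$, set $R(\mathbf d)=b$ for all entries over $X\cup Y$ such that $R(g(\mathbf d))=b$ in $\beta$.
3. Set the remaining entries to $0$.

We check that step 2 creates no conflict. If $\mathbf d$ lies within $X$, the assignment repeats a universal demand. Otherwise $\mathbf d$ includes a token of $Y_b$, so every assignment to this entry in step 2 gives the same value $b$. Suppose that $\mathbf d$ is also a completion for a universal demand $(e,\mathbf a)$ on $R$. The tokens of $\mathbf a$ lie in $V(G)$ and occur in $\mathbf d$, so they lie in $X$. Then $g(\mathbf d)$ is a completion of $(e,h(\mathbf a))$, and the demand asks for $b$ as well.

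Step 2 meets every existential demand. Take a witnessing completion in $\beta$, of value $b$, and pull back its tokens outside $h(\mathbf a)$ to distinct tokens of $Y_b$.

Every value assigned to $E$ in steps 1 and 2 is copied from $\beta$ along an injection, and these assignments are closed under exchanging the two arguments. So $E$ is a simple graph. It induces $G$ on $V(G)$, since all pairs there are charted. Also $\mathit{Goal}$ is false.

Now permute the $n=N+2\alpha$ tokens uniformly at random. A fixed binding is uncharted only if it meets $Y_0\cup Y_1$ or includes a triangle of $G$. This has probability at most $2\alpha^2/n+\alpha^3\delta$, which is at most $2\alpha^3\delta$ for large $N$.

Suppose that this distribution is $\eta$-close to $S$. With probability at least $1-\eta$, the coupled exact scene has $\mathit{Goal}$ false. Its graph is then triangle-free, so it differs from the drawn scene in at least $2\gamma N^2$ entries of $E$. Hence

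$$\eta n^2\ge2(1-\eta)\gamma N^2 .$$

We have $\gamma\le1/4$, since deleting at most half the edges makes any graph bipartite. For large $N$ the inequality therefore excludes $\eta<\gamma$. □

In particular, for such a recognizer, $\varepsilon$-accuracy does not imply $O(\varepsilon^{c'})$-closeness for any constant $c'>0$.

## 4. Related work

The results above touch on three areas.

*PAC semantics.* The bound $|S|n^\alpha\varepsilon$ is from [19], and the soundness of chaining remains central to Valiant's recent proposal for language models [20]. Juba [12] and Belle and Juba [3] measure the probability that a whole formula is true, so the gap between one binding and all bindings does not arise for them. The closest work is that of Kuželka, Wang, Davis and Schockaert [13]. They show that accurate relational rules can yield many false conclusions, and they bound the expected number by weakening the inference relation. We keep the inference procedure and optimize over rule sets. We know of no earlier bounds for that problem.

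*Locally checkable proofs.* Theorem 1 resembles a PCP of proximity, or assignment tester [4,8]. Gál and Szegedy connected PCPs with the tolerance of adversarial faults in circuits [10]. PCP verifiers read only a few bits, but their proofs may depend on a numbering of the input. An IQE reads many entries, but the relation $W$ must be deducible without naming any token. The test of an answer against a separately committed value in Fact 3.2 is the two-prover idea of Fortnow, Rompel and Sipser [9], which has a logical counterpart in partially ordered quantifiers [21]. Our observation is that a single relation can hold both provers, one in its true entries and the other in its false entries.

*Finite model theory.* Without inequality constraints, Boolean combinations of closed IQEs lie in the decidable one-binding fragment of Mogavero and Perelli [15]. Fact 3.2 shows how much those constraints add. The guessing of gate values in Theorem 3 is a standard device. The graphs in Theorem 5, their link with treewidth, and their use for homomorphisms come from [2,5,7,16], and the cover in Theorem 7 follows Hodkinson and Otto [11]. What we add is the passage from these graphs to scenes that nearly satisfy rules of arbitrarily large arity.

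## 5. Conclusion

We have shown that every rule set has a conservative extension under which approximate truth implies closeness to exact truth, with no dependence on the number of objects. The unavoidable cost of chaining is then set by the arity of what is observed. If assertions or alternation are withheld, the cost is set instead by the width of the concept being deduced.

The construction has a price. The relation $W$ is artificial, and it has $n^{O(\alpha+\log s)}$ entries. This is polynomial for each fixed rule set, but not uniformly in the size of the rule set, and we do not know whether arity $O(\alpha)$ suffices. Two further questions remain open: whether the exponent in Theorem 6 is always the treewidth plus one, and whether the exponent four in Theorem 3 can be reduced.
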